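\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE\bf A Short Proof of Linear Convergence for Gradient
Aggregation in Distributed Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
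\maketitle

\begin{abstract}
Tak and Baranwal state that a stochastic gradient aggregation method for
distributed bilevel optimization converges linearly to a neighborhood of the
solution, with no convexity assumed of the local functions. We show that their
theorem is false for the step sizes printed in it, and we give a short proof of
its conclusion for every step size $\alpha\le(1-\sigma)^2/(8L)$. Here $\sigma$
is the mixing rate of the network and $L$ is the local smoothness constant. This
threshold is optimal up to a factor of four. The proof bounds the disagreement
between agents by a convex combination of its previous value and the step taken
by the network average, up to noise. Squaring this bound and adding the descent
lemma finishes the argument. Only the Polyak--\L ojasiewicz inequality for the
regularized global objective is needed, and the noise may be arbitrarily
dependent.
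\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

Consider $n$ agents on an undirected graph, where agent $i$ holds two smooth
functions $f_i,g_i:\bR^d\to\bR$. Writing $f=\sum_if_i$ and $g=\sum_ig_i$, their
common task is~\cite{yousefian}
\begin{equation}\label{eq:bilevel}
 \min_{\bx\in\bR^d}f(\bx)\quad\text{subject to}\quad\bx\in\argmin g .
\end{equation}
A typical instance is to select the least-norm solution of a least-squares
problem whose data are spread over the network. The Bilevel Distributed
Aggregated Stochastic Gradient (BDASG) method of Tak and Baranwal~\cite{tak}
fixes a small $\lambda>0$ and runs stochastic gradient tracking on
$g+\lambda f$. Their main theorem asserts linear convergence in expectation to a
neighborhood of the minimizer, provided that $f$ is strongly convex and $g$ is
convex. Their argument, modeled on~\cite{doan}, passes through six lemmas,
nested convolution sums and a second theorem on the tracking error.

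Gradient tracking has been analyzed in several ways. The classical proofs
estimate the spectral radius of a $3\times3$ matrix~\cite{qu,pu} or use a
small-gain theorem~\cite{nedic}. Nonconvex local functions with a
Polyak--\L ojasiewicz (PL) sum were treated before~\cite{tak}. Xin, Khan and
Kar~\cite{xin} handle a variant of the recursion, with a separate uniform bound
on the tracking error as an intermediate step. Alghunaim and Yuan~\cite{suda}
cover a family containing the present recursion, using changes of variables and
a factorization of the resulting system matrix. Zhao et al.~\cite{beer}, who
also allow compression, add several weighted squared errors to the optimality
gap. Linear convergence for small steps is therefore known, and our concern is
its proof.

The most economical stochastic analyses we know are those of
Alghunaim~\cite[Thm.~1]{onestep} and Alghunaim, Cai and
Sayed~\cite[Thm.~1]{spectral}, for a variant that mixes after the gradient
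step. They subtract the sampled gradient from the tracker, center the result at
the optimizer, and merge it with the consensus error into one quadratic
quantity. This is then coupled to the squared distance from the optimizer. Both
theorems assume that every local function is strongly convex, so they do not
cover the setting of~\cite{tak}.

We borrow two ideas. One is to merge the two network errors after scaling the
tracker by the step size over the spectral gap, as in~\cite{onestep,spectral}.
The other is to let the descent lemma pay for errors caused by the motion of the
iterates, as in~\cite{sonata,xin,page,beer}.

\noindent\textbf{Contributions}: Our simplification is to add the two network
errors \emph{before} squaring them, in a norm that already contains the
expectation. The network estimate (Lemma~\ref{lem:network}) then follows from
the triangle inequality in the original variables. It involves neither the
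optimizer nor convexity, and no cross terms between noise and tracker arise. One
use of the descent lemma turns it into linear convergence
(Theorem~\ref{thm:main}). These two steps are the whole convergence proof. They
use no change of variables, eigenvalue computation, convolution sum or prior
bound on the tracker.

One correction to the statement in~\cite{tak} is unavoidable: a two-agent
example diverges at every step size that it allows (Section~\ref{sec:examples}).
We replace that range by~\eqref{eq:step}, and recover the conclusions of both
theorems of~\cite{tak}, including the explicit error bound
(Corollary~\ref{cor:sc} and Theorem~\ref{thm:explicit}).

\noindent\textbf{Mathematical Notations}: We write $|\cdot|$ for the Euclidean
norm of a vector and the Frobenius norm of a matrix, and $\one$ for the all-ones
vector. A matrix $Z\in\bR^{n\times d}$ has rows $\bz_i^\top$, row average
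$\bar\bz$, and disagreement $Z^\dagger=Z-\one\bar\bz^\top$. For random vectors
and matrices we use the root-mean-square norms
\[
 \|\bz\|^2=\bE|\bz|^2,\qquad\|Z\|^2=\tfrac1n\bE|Z|^2 .
\]
They obey the triangle inequality, and
$\|Z\|^2=\|\bar\bz\|^2+\|Z^\dagger\|^2$.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\begin{definition}
A differentiable function $\phi$ is \emph{$L$-smooth} if $\nabla\phi$ is
$L$-Lipschitz. It is \emph{$m$-PL} if $\phi^*=\inf\phi$ is finite and
$|\nabla\phi|^2\ge2m(\phi-\phi^*)$ everywhere.
\end{definition}

We quote only the following textbook facts.

\begin{lemma}[See~\cite{nesterov}]\label{lem:textbook}
Let $\phi$ be $L$-smooth on $\bR^d$.

(a) $\phi(\bx+\bz)\le\phi(\bx)+\langle\nabla\phi(\bx),\bz\rangle
+\frac L2|\bz|^2$.

(b) If $\phi$ is $m$-strongly convex with minimizer $\bx_\phi$, then $m\le L$,
$\phi$ is $m$-PL, and $\phi(\bx)-\phi^*\ge\frac m2|\bx-\bx_\phi|^2$.

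(c) In case (b), also $|\nabla\phi(\bx)|\ge m|\bx-\bx_\phi|$ and
$\langle\nabla\phi(\bx),\bx-\bx_\phi\rangle\ge|\nabla\phi(\bx)|^2/L$.
\end{lemma}

Fix $\lambda>0$, and put $b_i=g_i+\lambda f_i$ and $b=\frac1n\sum_ib_i$. Let
$\bx_i(k)$ be the state of agent $i$ at iteration $k$.

\begin{assumption}\label{ass:noise}
At iteration $k$, agent $i$ obtains one sample
$\bh_i(k)=\nabla b_i(\bx_i(k))+\bxi_i(k)$, where $\|\bxi_i(k)\|\le C$. The
initial states are deterministic or have finite second moments.
\end{assumption}

\begin{remark}\label{rem:noise}
This includes the almost surely bounded noise of~\cite{tak}. Let $\cF_k$ be
generated by the initial states and the noise before iteration $k$, and define
\[
 \varepsilon=\sup_k\big\|\bE[\bar\bxi(k)\mid\cF_k]\big\| .
\]
Always $\varepsilon\le C$. If the noise has mean zero and is independent of the
past, then $\varepsilon=0$.
\end{remark}

\begin{assumption}\label{ass:smooth}
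Each $b_i$ is $L_i$-smooth. We set $L=\max_iL_i$, $\bar L=\sum_iL_i$ and
$\ell=\bar L/n$. Thus $b$ is $\ell$-smooth, and $\ell\le L$.
\end{assumption}

\begin{assumption}\label{ass:network}
The weight matrix $A=[a_{ij}]$ of the graph is doubly stochastic, and its second
largest singular value $\sigma$ is less than $1$. We set $\delta=1-\sigma$.
\end{assumption}

\begin{remark}
Double stochasticity is implicit in~\cite{tak}, whose averaged dynamics rely on
it. Multiplication by $A$ preserves row averages, and
$(AZ)^\dagger=AZ^\dagger$ has norm at most $\sigma|Z^\dagger|$.
\end{remark}

\begin{assumption}\label{ass:convex}
The sum $f$ is $\mu$-strongly convex, with $\mu>0$, and the sum $g$ is convex.
\end{assumption}

Under Assumption~\ref{ass:convex}, $b$ is strongly convex with modulus
$m=\mu_\lambda/n$, where $\mu_\lambda=\lambda\mu$. Its minimizer $\bx_\lambda$
is the point to which the theorems of~\cite{tak} refer. The link
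with~\eqref{eq:bilevel} is the following classical property of Tikhonov
regularization (cf.~\cite{yousefian}).

\begin{lemma}\label{lem:tikhonov}
If Assumption~\ref{ass:convex} holds and~\eqref{eq:bilevel} has a solution
$\bx^*$, then $\bx_\lambda\to\bx^*$ as $\lambda\downarrow0$.
\end{lemma}
\begin{proof}
The optimality of $\bx^*$ and $\bx_\lambda$ gives
\[
 0\le g(\bx_\lambda)-g(\bx^*)\le\lambda\big(f(\bx^*)-f(\bx_\lambda)\big).
\]
Hence $\bx_\lambda$ stays in the compact set $\{f\le f(\bx^*)\}$, and
$g(\bx_\lambda)\to g(\bx^*)$. Every cluster point therefore
solves~\eqref{eq:bilevel}, whose solution is unique by strong convexity.
\end{proof}

\section{MAIN RESULTS}

\begin{algorithm}
\caption{BDASG~\cite{tak}, at agent $i$}\label{alg:bdasg}
\begin{algorithmic}[1]
\State Choose $\bx_i(0)$ and set $\by_i(0)=\bh_i(0)$.
\For{$k=0,1,2,\dots$}
\State $\bx_i(k+1)=\sum_ja_{ij}\bx_j(k)-\alpha\by_i(k)$
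\State $\by_i(k+1)=\sum_ja_{ij}\by_j(k)+\bh_i(k+1)-\bh_i(k)$
\EndFor
\end{algorithmic}
\end{algorithm}

With the agents' vectors stacked as rows, Algorithm~\ref{alg:bdasg} reads
\begin{equation}\label{eq:alg}
\begin{aligned}
 X(k+1)&=AX(k)-\alpha Y(k),\\
 Y(k+1)&=AY(k)+H(k+1)-H(k).
\end{aligned}
\end{equation}
By induction, all iterates have finite second moments and $X(k)$ is
$\cF_k$-measurable. Averaging the rows and using $Y(0)=H(0)$ gives
\begin{equation}\label{eq:avg}
 \bar\bx(k+1)=\bar\bx(k)-\alpha\bar\by(k),\qquad\bar\by(k)=\bar\bh(k).
\end{equation}

\noindent\textbf{The Statement and Its Correction}: Put
$e_k=\bE|\bar\bx(k)-\bx_\lambda|$ and $w_k=\bE|X^\dagger(k)|$. For
$\gamma\in(\sigma,1)$, Theorems~2 and~1 of~\cite{tak} assert, respectively,
that there are $B,D>0$ with
\begin{equation}\label{eq:claimY}
 \bE|Y^\dagger(k)|\le D\gamma^k+B,
\end{equation}
and that, for $k\ge1$,
\begin{multline}\label{eq:claimX}
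 e_k\le\Big(e_0+\frac{\alpha\ell\sqrt d\,w_0}{\gamma-\sigma}\Big)\gamma^k
 +\frac{c\alpha}{n(1-\gamma)}\\
 +\frac{\alpha^2\ell\sqrt d}{1-\gamma}
 \Big(\frac B{\gamma-\sigma}+\frac D\gamma\Big).
\end{multline}
Here $c$ is a noise constant, and we read their undefined $\tilde L$ as
$\bar L$, following the last line of their proof. Their step size is subject to
\begin{equation}\label{eq:printed}
 \psi(\sigma+\tau)\le\alpha\le\psi(\gamma),\quad
 \psi(t)=\frac n{\bar L}+n\sqrt{\frac{t^2-1}{\mu_\lambda}+\frac1{\bar L^2}},
\end{equation}
for some $\tau>0$. This forces $\alpha\bar L\ge n$, whereas their proof
of~\eqref{eq:claimY} uses $\sigma+\alpha\bar Ld<1$. Section~\ref{sec:examples}
shows that both claims can fail under~\eqref{eq:printed}. We assume instead that
\begin{equation}\label{eq:step}
 0<\alpha\le\frac{\delta^2}{8L}.
\end{equation}
This condition does not involve the modulus $\mu_\lambda$, which vanishes as
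$\lambda\downarrow0$.

We measure all disagreement in the network by one number,
\[
 r_k=\|X^\dagger(k)\|+\frac{2\alpha}\delta\|Y^\dagger(k)\| ,
\]
and write $s_k=\|\bar\by(k)\|$. By~\eqref{eq:avg}, $\alpha s_k$ is the length of
the step taken by the average.

\begin{lemma}\label{lem:network}
Under Assumptions~\ref{ass:noise}--\ref{ass:network} and~\eqref{eq:step},
\begin{equation}\label{eq:network}
 r_{k+1}\le\Big(1-\frac\delta4\Big)r_k
 +\frac\delta4\Big(\alpha s_k+\frac{16\alpha C}{\delta^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $u_k=\|X^\dagger(k)\|$ and $v_k=\alpha\|Y^\dagger(k)\|$. The increment
$X(k+1)-X(k)=(A-I)X^\dagger(k)-\alpha Y(k)$ has norm at most
$2u_k+v_k+\alpha s_k$. The norm of $H(k+1)-H(k)$ is at most $L$ times this, plus
$2C$. Taking disagreements in~\eqref{eq:alg} therefore gives
\begin{align*}
 u_{k+1}&\le\sigma u_k+v_k,\\
 v_{k+1}&\le\sigma v_k+\alpha L(2u_k+v_k+\alpha s_k)+2\alpha C .
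\end{align*}
Add $2/\delta$ times the second line to the first. Since
$2\alpha L/\delta\le\delta/4$,
\[
 r_{k+1}\le\sigma r_k+\Big(v_k+\frac\delta2u_k\Big)
 +\frac\delta4(v_k+\alpha s_k)+\frac{4\alpha C}\delta .
\]
The first parenthesis equals $\delta r_k/2$, and $v_k\le r_k$. This
yields~\eqref{eq:network}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise}--\ref{ass:network}
and~\eqref{eq:step} hold, and that $b$ is $m$-PL with $0<m\le L$. Define
\[
 V_k=\bE\,b(\bar\bx(k))-b^*+Lr_k^2 .
\]
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
 V_k\le(1-\alpha m)^kV_0+R,\quad
 R=\frac{\varepsilon^2}m+\frac{129\,\alpha LC^2}{m\delta^3}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bp=\nabla b(\bar\bx(k))$ and $\bq=\bE[\bar\by(k)\mid\cF_k]$.
By~\eqref{eq:avg}, $\bar\by(k)=\frac1n\sum_i\nabla b_i(\bx_i(k))+\bar\bxi(k)$.
Smoothness and the orthogonality of conditional expectation give, respectively,
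\begin{equation}\label{eq:pq}
 \|\bq-\bp\|\le Lr_k+\varepsilon,\qquad s_k^2\le\|\bq\|^2+C^2 .
\end{equation}
The right side of~\eqref{eq:network} is a convex combination. Convexity of the
square and $(x+y)^2\le2x^2+2y^2$ thus give
\[
 r_{k+1}^2\le\Big(1-\frac\delta4\Big)r_k^2+\frac\delta2\alpha^2s_k^2
 +\frac{128\alpha^2C^2}{\delta^3}.
\]
By Lemma~\ref{lem:textbook}(a), and since $\bp$ is $\cF_k$-measurable,
\[
 \bE\,b(\bar\bx(k+1))\le\bE\,b(\bar\bx(k))-\alpha\bE\langle\bp,\bq\rangle
 +\frac L2\alpha^2s_k^2 .
\]
Add $L$ times the former inequality to the latter. The terms in $s_k$ total at
most $L\alpha^2s_k^2\le\frac\alpha2\|\bq\|^2+L\alpha^2C^2$. Completing the
square, with $N=129L\alpha^2C^2/\delta^3$, we obtain
\begin{align*}
 V_{k+1}-V_k
 &\le\frac\alpha2\|\bq-\bp\|^2-\frac\alpha2\|\bp\|^2-\frac\delta4Lr_k^2+N\\
 &\le-\frac\alpha2\|\bp\|^2-\Big(\frac\delta4-\alpha L\Big)Lr_k^2
 +\alpha\varepsilon^2+N\\
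 &\le-\alpha mV_k+\alpha mR .
\end{align*}
The second line uses~\eqref{eq:pq}. The third uses the PL inequality and
$\delta/4-\alpha L\ge\alpha L\ge\alpha m$. Hence
$V_{k+1}-R\le(1-\alpha m)(V_k-R)$, and~\eqref{eq:main} follows.
\end{proof}

Convergence of every agent and reduction of the tracking error can both be read
off from $V_k$.

\begin{corollary}\label{cor:sc}
Suppose that Assumptions~\ref{ass:noise}--\ref{ass:convex} and~\eqref{eq:step}
hold. With $m=\mu_\lambda/n$ and $\rho=\sqrt{1-\alpha m}\in(\sigma,1)$,
\begin{align}
 \frac1n\sum_{i=1}^n\bE|\bx_i(k)-\bx_\lambda|^2
 &\le\frac2m\big(\rho^{2k}V_0+R\big),\label{eq:agents}\\
 \bE|Y^\dagger(k)|
 &\le\frac{\delta\sqrt n}{2\alpha\sqrt L}
 \big(\rho^k\sqrt{V_0}+\sqrt R\big).\label{eq:tracker}
\end{align}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:textbook}(b), Theorem~\ref{thm:main} applies, and the left
side of~\eqref{eq:agents} is
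$\|\bar\bx(k)-\bx_\lambda\|^2+\|X^\dagger(k)\|^2\le2V_k/m$. Also
$\bE|Y^\dagger(k)|\le\sqrt n\,\|Y^\dagger(k)\|\le\sqrt n\,\delta r_k/(2\alpha)$,
and $r_k^2\le V_k/L$.
\end{proof}

\begin{remark}
With exact gradients $R=0$, so all agents converge linearly to $\bx_\lambda$.
With zero-mean noise independent of the past, the limiting radius
in~\eqref{eq:agents} is $O(\sqrt\alpha)$. By Lemma~\ref{lem:tikhonov}, the
solution of~\eqref{eq:bilevel} is then approached to any prescribed accuracy by
choosing $\lambda$, then $\alpha$, then $k$.
\end{remark}

\begin{remark}
The proof also gives a speedup in $n$ when the noise has mean zero and is
independent of the past and across agents. In that case $C^2$ becomes $C^2/n$
in~\eqref{eq:pq}. Give $r_k^2$ the weight $\eta=8\alpha L^2/\delta\le L$ in
$V_k$. Since $\alpha L^2=\delta\eta/8$ and $\delta/8\ge\alpha m$, the same lines
prove~\eqref{eq:main} for this $V_k$, with
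\[
 R=\frac{\alpha LC^2}{mn}+\frac{1024\,\alpha^2L^2C^2}{m\delta^4}.
\]
The analyses in~\cite{xin,suda,spectral} have better powers of $\delta$ in the
second term. That refinement is not part of the theorem of~\cite{tak}, and we do
not pursue it.
\end{remark}

This completes the proof of linear convergence. To recover the particular
form~\eqref{eq:claimX}, we use the contraction factor of~\cite{tak}, which in
our notation is
\[
 \theta=\sqrt{1-\alpha m^2(2/\ell-\alpha)},\qquad m=\mu_\lambda/n .
\]

\begin{theorem}\label{thm:explicit}
Suppose that Assumptions~\ref{ass:noise}--\ref{ass:convex} hold, and let
$\gamma\in(\sigma,1)$ and $\alpha>0$ satisfy $\theta\le\gamma$. Suppose that
$\bE|Y^\dagger(k)|\le M$ for all $k$; under~\eqref{eq:step}, such an $M$ is
supplied by~\eqref{eq:tracker}. Then
\[
 e_k\le\Big(e_0+\frac{\alpha\ell w_0}{\gamma-\sigma}\Big)\gamma^k
 +\frac{\alpha C}{1-\gamma}
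 +\frac{\alpha^2\ell M}{(1-\gamma)(\gamma-\sigma)} .
\]
\end{theorem}
\begin{proof}
Let $\bz=\bar\bx(k)-\bx_\lambda$ and $\bp=\nabla b(\bar\bx(k))$. Since
$\theta<1$, we have $\alpha<2/\ell$, and Lemma~\ref{lem:textbook}(c) gives
\[
 |\bz-\alpha\bp|^2\le|\bz|^2-\alpha(2/\ell-\alpha)|\bp|^2\le\theta^2|\bz|^2 .
\]
Moreover $|\bar\by(k)-\bp|\le\ell|X^\dagger(k)|+|\bar\bxi(k)|$.
By~\eqref{eq:avg} and~\eqref{eq:alg},
\[
 e_{k+1}\le\gamma e_k+\alpha\ell w_k+\alpha C,\qquad
 w_{k+1}\le\sigma w_k+\alpha M .
\]
For $K=\alpha\ell/(\gamma-\sigma)$, these combine into
\[
 e_{k+1}+Kw_{k+1}\le\gamma(e_k+Kw_k)+\alpha C+\alpha KM .
\]
Iterating proves the claim.
\end{proof}

\begin{remark}
Under~\eqref{eq:step}, both~\eqref{eq:claimY} and~\eqref{eq:claimX} thus hold
for every $\gamma\in(\sigma,1)$ with $\gamma\ge\theta$. One may take $B=M$,
$c=nC$ and any $D>0$, and the factors $\sqrt d$ can be dropped. Since $e_k$ is
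bounded, any other $\gamma\in(\sigma,1)$ or $c\ge0$ is covered by
increasing~$B$.

Theorem~\ref{thm:explicit} also shows what remains true for large steps. If
$\mu_\lambda$ in~\eqref{eq:printed} is replaced by $\mu_\lambda^2$, to agree
with the definition of $\theta$, then~\eqref{eq:printed} implies
$\theta\le\gamma$. For those steps, assuming~\eqref{eq:claimY} gives the bound
of Theorem~\ref{thm:explicit} with $M=B+D$. The first example below shows that
this assumption cannot be removed.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

Two instances, both computed exactly, explain the choice of step size. In each,
$n=2$, $d=1$, $\lambda=1$, $g_1=g_2=0$, there is no noise, and
$\bx^*=\bx_\lambda=0$.

\noindent\textbf{Divergence Throughout the Printed Range}: Let $f_1(x)=x^2/2$,
$f_2=0$ and $A=\frac12\one\one^\top$, the Metropolis matrix of a single edge.
All assumptions of~\cite{tak} hold, with $\sigma=0$ and
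$\mu=\mu_\lambda=\bar L=1$. Whether or not $\mu_\lambda$ is
squared,~\eqref{eq:printed} becomes $2+2\tau\le\alpha\le2+2\gamma$, which is
nonempty for $\tau\le\gamma$.

Take any $\alpha\ge2$, start at $X(0)=(1,1)^\top$, and put $z_k=x_1(k)$. Since
$\bar y(k)=z_k/2$, the algorithm gives
\begin{gather*}
 z_{k+1}=\bar x(k)-\alpha y_1(k),\qquad y_1(k+1)=z_{k+1}-z_k/2,\\
 \bar x(k+1)=\bar x(k)-\alpha z_k/2 .
\end{gather*}
The first two equations yield
$\bar x(k+1)=z_{k+2}+\alpha z_{k+1}-\alpha z_k/2$. Substituting into the third
and setting $t_k=(-1)^kz_k$, we find
\[
 t_{k+3}=(\alpha-1)t_{k+2}+\alpha t_{k+1}+\tfrac\alpha2t_k .
\]
The initial values $1$, $\alpha-1$ and $\alpha^2-\alpha+1$ are at least $1$. The
coefficients are positive and sum to at least $4$. Hence
$t_k\ge4^{\lfloor k/3\rfloor}$. Now
\begin{align*}
 |\bar x(k+1)-\bar x(k)|&=\alpha t_k/2,\\
 |y_1(k+1)-\bar y(k+1)|&=(t_{k+1}+t_k)/2,
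\end{align*}
so both $\bar x(k)$ and $Y^\dagger(k)$ are unbounded. No choice of constants
makes~\eqref{eq:claimY} or~\eqref{eq:claimX} true.

\noindent\textbf{Sharpness of the Corrected Range}: For $\sigma\in[0,1)$, let
$f_1(x)=f_2(x)=Lx^2/2$ and
\[
 A=\frac12\begin{bmatrix}1-\sigma&1+\sigma\\1+\sigma&1-\sigma\end{bmatrix}.
\]
This instance is used in~\cite{spectral} to study noise amplification. Starting
from $X(0)=(1,-1)^\top$, we have $X(k)=z_k(1,-1)^\top$ with $z_0=1$ and
$z_1=-\sigma-\alpha L$. Eliminating $Y$ from~\eqref{eq:alg} shows that $z_k$
obeys the linear recurrence with characteristic polynomial
\[
 \chi(t)=(t+\sigma)^2+\alpha L(t-1).
\]
If $\alpha>\delta^2/(2L)$, then $\chi(-1)<0$, so $\chi$ has two real roots and
one lies below $-1$. Both roots contribute to $z_k$, because
$\chi(z_1/z_0)=-\alpha L(1+\sigma)\ne0$. The agents' states are therefore
unbounded. For every $\sigma$ and $L$, the threshold~\eqref{eq:step} in
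Theorem~\ref{thm:main} can thus be raised by a factor of at most four.

\section{CONCLUSIONS}

The convergence theorem of~\cite{tak} fails in its printed step-size range. Its
conclusions hold for $\alpha\le(1-\sigma)^2/(8L)$, where linear convergence
follows from one triangle-inequality estimate and the descent lemma. Strong
convexity enters that argument only to supply the PL inequality for
$g+\lambda f$ and to convert function values into distances. We make no claim
when the PL inequality is assumed for $f$ alone.

\end{document}
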